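\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}^{\mathrm{Lip}}}
\newcommand{\dK}{d_{\mathrm{gph},K}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Approximation of Arbitrary Closed Operators:\\
Global Graph Convergence and Optimal Rates in the Monotone Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential operators are usually discontinuous and sometimes set-valued, which makes it natural to approximate their graphs. Furuya, Korolev and Yaguchi proved that encoder--decoder architectures approximate the graph of a maximally monotone operator on one compact set fixed in advance. We remove both restrictions. On an infinite-dimensional Hilbert space, an operator is the graph limit of a single sequence of these architectures if and only if it is closed. For maximally monotone targets we also obtain global convergence of structure-preserving models, and show that it can be made uniform on bounded sets exactly when the resolvent is compact. For resolvents of smoothness $s$, the optimal worst-case error of ReLU models of size $N$ has order $(\log N)^{-s/2}$, and maximally monotone models attain it.
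\end{abstract}

\section{Introduction}

Most approximation theorems in operator learning concern continuous targets, such as the solution map of a well-posed equation. The operator that defines the equation is seldom continuous, but it usually has a closed graph. For this reason Furuya, Korolev and Yaguchi \cite{FKY} proposed to measure approximation by graph (Painlev\'e--Kuratowski) convergence.

Their main theorem \cite[Thm.~1]{FKY} takes a maximally monotone operator $A$ on a Hilbert space $H$ and a compact set $K\subset H\times H$. It produces encoder--decoder architectures $D_m\circ\varphi_m\circ E_m$ whose graph distance to $A$ on $K$ tends to zero. The sequence depends on $K$, so graph convergence itself is not obtained. The accompanying error bound is neither fully explicit nor uniform in $K$. Both points are listed as limitations in \cite[Sec.~5]{FKY}. In addition, a counterexample on the real line leads the authors to suggest that maximal monotonicity is close to necessary. We therefore ask:
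\[
\textbf{Which operators are graph limits of encoder--decoder architectures?}
\]

In infinite dimensions the answer is all closed operators. On the real line, a continuous function that follows a jump must pass through the intermediate values, and these create false limit points. In infinite dimensions, the model can add to its output a vector whose length records the distance to the target graph, and whose direction changes along the sequence. Inaccurate input--output pairs then have no limit points.

Monotonicity becomes useful when one asks for more than graph convergence. We use it to obtain convergence of resolvents and error bounds that are uniform over all compact subsets of a ball, and we determine the optimal order of these bounds.

\subsection{Related works}

The closest work is \cite{FKY}, whose setting and resolvent-based parameterization we adopt. For continuous targets, sequences that do not depend on the compact set were constructed in \cite{SSZ,GF}. As in those papers, we pass from a continuous map $f$ to a network by approximating $E_m\circ f\circ D_m$. Limits of graphs of continuous functions have also been studied in topology. For real-valued functions and the Vietoris topology, the characterization in \cite{HM} requires nonempty connected values. No such condition appears in our setting.

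The link between graphs and resolvents of maximally monotone operators is classical, both for convergence \cite{Attouch} and for distances on bounded sets \cite{AMR}. Learning such operators through nonexpansive networks was proposed in \cite{PRTW}. Universality of vector-valued $1$-Lipschitz networks was recently established in \cite{Goujon,MFS}. Our upper bound uses the chain of proximal maps in Goujon's proof \cite{Goujon}. We reproduce it in Lemma~\ref{lem:net} because we need bounds on the size and the range of the network, and we claim no novelty for that construction.

Lanthaler \cite{Lanthaler} proved that Lipschitz operators on a compact input set of metric entropy $\varepsilon^{-1/s}$ require $\exp(c\varepsilon^{-1/s})$ bits. In our problem the inputs fill a noncompact ball, the targets are set-valued, and the sharp exponent is $2/s$. The use of the VC dimension for lower bounds with unrestricted real weights follows Yarotsky \cite{Yarotsky}.

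\subsection{Contribution}

\begin{enumerate}[(1)]
\item \textbf{Global approximation of every closed operator.}
If $\dim H=\infty$, the graph limits of the architectures in \cite{FKY} are exactly the closed operators (Theorem~\ref{thm:closed}). One sequence works for all compact sets. It also respects weak limits whenever the target does, and it can be made to converge almost everywhere to a prescribed selection.

\item \textbf{Structure preservation and uniformity.}
Every maximally monotone operator is a global graph limit of the maximally monotone models of \cite{FKY}. The convergence can be uniform on bounded sets if and only if the resolvent is compact (Theorem~\ref{thm:mono}).

\item \textbf{The optimal rate.}
For resolvents of smoothness $s$, we prove matching upper and lower bounds of order $(\log N)^{-s/2}$ (Theorem~\ref{thm:rate}). Dropping monotonicity of the model, or adapting a linear encoder and decoder to the target, does not improve this order.
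\end{enumerate}

\subsection{Notation}

Throughout, $H$ is a real Hilbert space and $\B_r$ is its closed ball of radius $r$ about the origin. The product $H\times H$ has the Hilbert norm, and $|\cdot|$ is the Euclidean norm. An operator $A:D(A)\subset H\to2^H$ has graph $\gph(A)=\{(x,y):y\in A(x)\}$, and is \emph{closed} if this set is closed. We write $J_A=(I+A)^{-1}$ and $t_+=\max\{t,0\}$. The distance to the empty set is $+\infty$, and an empty supremum of distances is $0$.

\section{Graph Convergence and Its Obstructions}

\subsection{Graph convergence}

\begin{definition}[Graph convergence]
We write $A_m\xrightarrow{g}A$ if the following two conditions hold.

\emph{Inner limit condition:} $\dist(q,\gph(A_m))\to0$ for every $q\in\gph(A)$.

\emph{Outer limit condition:} if $m_k\to\infty$, $q_k\in\gph(A_{m_k})$ and $q_k\to q$, then $q\in\gph(A)$.
\end{definition}

\begin{definition}[Local and uniform graph distances]
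For $K\subset H\times H$, set
\[
\dK(B,A):=\max\Bigl\{\sup_{q\in\gph(B)\cap K}\dist(q,\gph(A)),\ \sup_{q\in\gph(A)\cap K}\dist(q,\gph(B))\Bigr\}.
\]
When $K$ is the closed ball of radius $\rho$ about the origin, we denote this number by $d_\rho(B,A)$.
\end{definition}

For closed operators, $A_m\xrightarrow{g}A$ is equivalent to $\dK(A_m,A)\to0$ for every compact $K$ \cite[Prop.~3]{FKY}. The distance $d_\rho$ is the supremum of $\dK$ over all compact subsets of the ball. Convergence in every $d_\rho$ is known as Attouch--Wets convergence, and it implies graph convergence.

In finite dimensions, closedness is not enough for approximation.

\begin{example}\label{ex:finite}
Let $1\le\dim H<\infty$ and $\gph(A)=\{(0,0)\}$. No sequence of continuous maps $A_m:H\to H$ graph-converges to $A$. Indeed, the graphs of such maps are connected and unbounded. By the inner limit condition they eventually meet the unit sphere of $H\times H$. This sphere is compact, so the outer limit condition fails.
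\end{example}

\subsection{Maximally monotone operators}

An operator is \emph{monotone} if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')$ in its graph. It is \emph{maximally monotone} if it also has no proper monotone extension. We use the following standard facts \cite{Brezis,BC}.

\begin{enumerate}[(M1)]
\item If $A$ is maximally monotone, then $J_A$ is single-valued and defined on all of $H$, and $\gph(A)=\{(J_Az,z-J_Az):z\in H\}$. Moreover,
\begin{equation}\label{eq:firm}
\|J_Az-J_Az'\|^2\le\langle J_Az-J_Az',z-z'\rangle ,
\end{equation}
so $J_A$ and $2J_A-I$ are $1$-Lipschitz.
\item If $S:H\to H$ is $1$-Lipschitz and $\lambda>0$, then $(I-S)/(2\lambda)$ is maximally monotone.
\item (Debrunner--Flor) A monotone operator $A$ with nonempty graph has a maximally monotone extension whose domain lies in the closed convex hull of $D(A)$.
\end{enumerate}

By (M1), maximally monotone operators $A$ and $B$ satisfy
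\begin{equation}\label{eq:minty}
\dK(B,A)\le\sqrt2\sup_{(x,y)\in K}\|J_B(x+y)-J_A(x+y)\| .
\end{equation}
We call a map \emph{compact} if it sends bounded sets to relatively compact sets. The next example shows that uniform approximation can require a noncompact term in the model, such as a skip connection.

\begin{example}\label{ex:skip}
Let $\dim H=\infty$, and let $A$ be maximally monotone with $J_A$ compact. No compact maps $A_m:H\to H$ satisfy $d_\rho(A_m,A)\to0$ for all $\rho$. Otherwise the second components of any bounded subset of $\gph(A)$ would lie arbitrarily close to relatively compact sets. Then $I-J_A$, and hence $I$, would be compact.
\end{example}

\section{Approximation of Closed Operators}

\subsection{Encoder--decoder architectures}

The assumptions on the models are those of \cite{FKY}.

\begin{definition}[Encoder--decoder approximation property]
The space $H$ has the EDAP with $1$-Lipschitz maps $E_m:H\to\R^{w_m}$ and $D_m:\R^{w_m}\to H$, where $w_m\to\infty$, if $E_m(0)=0$, $D_m(0)=0$, and
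\[
P_m:=D_m\circ E_m\to I\quad\text{uniformly on compact sets}.
\]
The maps $E_m$ and $D_m$ need not be linear.
\end{definition}

\begin{definition}[Universal approximator]
A class $\F$ of continuous maps is a universal approximator if, for every $p$, each continuous map $\R^p\to\R^p$ can be approximated by members of $\F$ uniformly on any given compact set. A class $\FL$ of $1$-Lipschitz maps is a $1$-Lipschitz universal approximator if the same holds for each $1$-Lipschitz map $\R^p\to\R^p$.
\end{definition}

\subsection{Approximation result}

\begin{theorem}\label{thm:closed}
Let $H$ be infinite-dimensional and have the EDAP with $E_m$ and $D_m$, and let $\F$ be a universal approximator. For every closed operator $A:D(A)\subset H\to2^H$ there is a sequence $(\varphi_m)\subset\F$ such that $A_m:=D_m\circ\varphi_m\circ E_m$ has the following properties.
\begin{enumerate}[(a)]
\item $A_m\xrightarrow{g}A$. Equivalently, $\dK(A_m,A)\to0$ for every compact $K\subset H\times H$.
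\item Let $\tau$ be any product topology on $H\times H$ in which each factor has the norm or the weak topology. If $\gph(A)$ is sequentially $\tau$-closed, then the outer limit condition also holds for $\tau$-convergent sequences.
\end{enumerate}
Given a Borel probability measure $\pi$ on $H$ and a Borel map $a:H\to H$ with $a(x)\in A(x)$ for $\pi$-a.e.\ $x$, the sequence can be chosen so that, in addition,
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item $A_m(x)\to a(x)$ for $\pi$-a.e.\ $x$.
\end{enumerate}
Conversely, an operator that satisfies \emph{(a)} for some sequence is closed.
\end{theorem}

The proof starts from maps of the form
\[
f_n(x)=g_n(x)+n\min\bigl\{1,\dist\bigl((x,g_n(x)),\gph(A)\bigr)\bigr\}\,\nu_n .
\]
Here $g_n$ has finite-dimensional range and fits samples of the graph, and the unit vectors $\nu_n$ are orthogonal to that range and tend weakly to zero. The details are in Appendix~\ref{app:closed}.

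\begin{remark}
\begin{enumerate}[(1)]
\item Theorem~\ref{thm:closed} covers closed differential operators of any sign or type, inverses of arbitrary continuous maps, and operators with disconnected or empty values. A closed linear operator has a weakly closed graph, so (b) then gives Mosco convergence of the graphs.
\item Example~\ref{ex:finite} shows that $\dim H=\infty$ cannot be omitted. If $\dim H<\infty$ and $A$ is maximally monotone, (a) already follows from \cite[Thm.~1]{FKY} by a diagonal argument over balls. In infinite dimensions that argument is unavailable, since no countable family of compact sets exhausts $H\times H$.
\end{enumerate}
\end{remark}

\section{Approximation of Maximally Monotone Operators}

\subsection{Structure-preserving approximation}

We now consider the models of \cite[Cor.~1]{FKY},
\begin{equation}\label{eq:model}
B_m=\frac{I-D_m\circ\psi_m\circ E_m}{2\lambda_m},\qquad \psi_m\ \text{$1$-Lipschitz},\quad\lambda_m>0 .
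\end{equation}
They are maximally monotone by (M2).

\begin{theorem}\label{thm:mono}
Let $H$ have the EDAP with $E_m$ and $D_m$, let $\FL$ be a $1$-Lipschitz universal approximator, and let $A$ be maximally monotone.
\begin{enumerate}[(a)]
\item There are $\lambda_m\to0$ and $(\psi_m)\subset\FL$ such that $B_m\xrightarrow{g}A$, and $J_{B_m}\to J_A$ uniformly on compact sets.
\item These sequences can be chosen so that $d_\rho(B_m,A)\to0$ for every $\rho>0$ if and only if $J_A$ is compact.
\end{enumerate}
\end{theorem}

The idea behind (b) is that, by \eqref{eq:firm}, a resolvent with values in a set $C$ is controlled by the inner products of its input with elements of $C$. If $C$ is compact, finitely many samples therefore determine the resolvent on a whole ball, up to a small error. The proof is in Appendix~\ref{app:mono}.

\begin{remark}
In \cite[Cor.~1]{FKY} the sequence $\lambda_m\to0$ is arbitrary, whereas we choose it. Under the EDAP alone this is necessary, even for one compact set. Multiply the encoder by $1-1/m$ and take $\lambda_m=m^{-2}$. Then $\|B_m(x)-B_m(x')\|\ge\frac m2\|x-x'\|$, so $\gph(B_m)$ cannot approach two distinct points of the graph of $A=0$.
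\end{remark}

\subsection{Quantitative result}

Fix an orthonormal basis $(e_k)_{k\ge1}$ of an infinite-dimensional separable $H$. In this subsection $E_m$ returns the first $m$ coefficients and $D_m=E_m^*$. Thus $P_m$ is an orthogonal projection, and $P_0=0$.

\begin{definition}[Resolvent smoothness]
For $s,\kappa,\rho>0$, let $\mathcal M(s,\kappa,\rho)$ be the class of maximally monotone operators $A$ such that
\[
\|J_Az-P_kJ_Az\|\le\kappa(k+1)^{-s}\qquad\text{for all }z\in\B_{2\rho},\ k\ge0 .
\]
\end{definition}

\begin{example}
Let $H=L^2(\mathbb T^d)$, with the trigonometric basis ordered by frequency. Then $\|x-P_kx\|\le c\,(k+1)^{-r/d}\|x\|_{H^r}$. For each $\rho$, the following operators lie in $\mathcal M(s,\kappa,\rho)$ for a suitable $\kappa$.
\begin{enumerate}[(a)]
\item The periodic derivative on $\mathbb T$, with $s=1$. Here $\|J_Az\|_{H^1}=\|z\|$.
\item The $p$-Laplacian for $p>\max\{1,\frac{2d}{d+2}\}$, with $s=\frac1d-(\frac1p-\frac12)_+$. Here $x=J_Az$ satisfies $\|x\|^2+\|\nabla x\|_{L^p}^p\le\|z\|^2$, and $W^{1,p}$ embeds in $H^{sd}$.
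\end{enumerate}
\end{example}

A \emph{ReLU network} is a finite directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $t\mapsto t_+$. Its \emph{size} is the number of nodes plus the number of edges. We compare two classes of models.
\begin{itemize}
\item $\mathcal N_N^{\rm mon}$ consists of the operators \eqref{eq:model}, for any $m$ and $\lambda_m$, where the $1$-Lipschitz map $\psi_m$ is computed by a ReLU network of size at most $N$.
\item $\mathcal N_N\supset\mathcal N_N^{\rm mon}$ consists of all operators $\alpha I+D\circ\varphi\circ E$. Here $\alpha\in\R$, the maps $E:H\to\R^w$ and $D:\R^w\to H$ are arbitrary bounded linear maps, and $\varphi$ is any ReLU network of size at most $N$.
\end{itemize}

\begin{theorem}\label{thm:rate}
There are $c,c',N_0>0$, depending only on $s,\kappa,\rho$, such that for $N\ge N_0$ and $\mathcal M=\mathcal M(s,\kappa,\rho)$,
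\[
c\,(\log N)^{-s/2}
\le\sup_{A\in\mathcal M}\inf_{B\in\mathcal N_N}d_\rho(B,A)
\le\sup_{A\in\mathcal M}\inf_{B\in\mathcal N^{\rm mon}_N}d_\rho(B,A)
\le c'(\log N)^{-s/2}.
\]
\end{theorem}

In particular, one model satisfies the upper bound for $\dK$ simultaneously for all compact subsets $K$ of the ball. The exponent is $s/2$ because \eqref{eq:firm} permits a high-frequency response of size $\delta$ to be accompanied by a low-frequency response of size $\sqrt\delta$. The two bounds are proved in Appendix~\ref{app:rate}.

\section{Conclusion}

In infinite dimensions, closedness is the exact condition for graph approximation by encoder--decoder architectures. For maximally monotone operators, we also characterized uniform approximation by structure-preserving models and found its optimal rate. The following limitations remain.
\begin{enumerate}[(a)]
\item Theorem~\ref{thm:closed} identifies limits of solutions of $A_m(x)=y$, but does not guarantee that solutions exist. In the monotone case, Theorem~\ref{thm:mono} gives both existence and convergence for $x+B_m(x)=z$.
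\item We do not characterize the graph limits when $\dim H<\infty$.
\item The lower bound in Theorem~\ref{thm:rate} concerns the worst operator in the class. Particular differential operators may admit much faster rates.
\item The results concern expressivity. We do not study training from data.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Attouch} H. Attouch. \emph{Variational Convergence for Functions and Operators}. Pitman, 1984.
\bibitem{AMR} H. Attouch, A. Moudafi and H. Riahi. Quantitative stability analysis for maximal monotone operators and semi-groups of contractions. \emph{Nonlinear Anal.} 21, 1993.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
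\bibitem{FKY} T. Furuya, Y. Korolev and T. Yaguchi. Approximation of maximally monotone operators: a graph convergence perspective. arXiv:2605.12301, 2026.
\bibitem{GF} J. G\"odeke and P. Fernsel. New universal operator approximation theorem for encoder-decoder architectures. arXiv:2503.24092, 2025.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18:131--148, 1995.
\bibitem{Goujon} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem{HM} L'. Hol\'a and R. A. McCoy. Relations approximated by continuous functions in the Vietoris topology. \emph{Fund. Math.} 195:205--219, 2007.
\bibitem{Lanthaler} S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.
\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
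\bibitem{PRTW} J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux. Learning maximally monotone operators for image recovery. \emph{SIAM J. Imaging Sci.} 14, 2021.
\bibitem{SSZ} C. Schwab, A. Stein and J. Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.
\bibitem{Yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94:103--114, 2017.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

\begin{proof}
If (a) holds, then $\gph(A)=\{q:\dist(q,\gph(A_m))\to0\}$. This set is closed because distance functions are $1$-Lipschitz, which proves the converse statement. From now on, let $\Gamma:=\gph(A)$ be closed.

\medskip\noindent\textbf{Step 1: Consequences of the EDAP.}
The union of the separable sets $D_m(\R^{w_m})$ is dense, so $H$ is separable. Also $\|P_mx\|\le|E_mx|\le\|x\|$. We claim that, for $m_k\to\infty$,
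\begin{equation}\label{eq:P}
x_k\to x\ \Rightarrow\ P_{m_k}x_k\to x,\qquad\quad
x_k\rightharpoonup x\ \Rightarrow\ P_{m_k}x_k\rightharpoonup x .
\end{equation}
The first implication follows from $\|P_{m_k}x_k-x\|\le\|x_k-x\|+\|P_{m_k}x-x\|$. For the second, let $x'$ be a weak subsequential limit of the bounded sequence $P_{m_k}x_k$. Expand the inequality $\|P_{m_k}x_k-P_{m_k}u\|^2\le\|x_k-u\|^2$ and use $P_{m_k}u\to u$. This gives
\[
2\langle x-x',u\rangle\le\sup_k\|x_k\|^2\qquad\text{for all }u\in H .
\]
Hence $x'=x$, and the claim follows.

\medskip\noindent\textbf{Step 2: Continuous approximants.}
Assume first that $\Gamma\ne\emptyset$, and let $(u_i,v_i)_{i\ge1}$ be a dense sequence in $\Gamma$, with repetitions allowed. By Lusin's theorem and inner regularity, there are compact sets $K_1\subset K_2\subset\cdots$ with $\pi(\bigcup_nK_n)=1$, on each of which $a$ is a continuous selection of $A$. If no measure is given, take $K_n=\emptyset$.

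Compact subsets of $H$ have empty interior. We can therefore choose distinct points $u_{1,n},\dots,u_{n,n}\notin K_n$ with $\|u_{i,n}-u_i\|\le n^{-2}$. On the compact set $L_n:=K_n\cup\{u_{1,n},\dots,u_{n,n}\}$, define a continuous map $a_n$ by $a_n=a$ on $K_n$ and $a_n(u_{i,n})=v_i$. Then $\dist((x,a_n(x)),\Gamma)\le n^{-2}$ on $L_n$.

Fix an orthonormal basis $(e_j)$. Choose $j_n\ge n$ so that the orthogonal projection $\Pi_n$ onto $V_n:=\spn\{e_1,\dots,e_{j_n}\}$ moves each point of the compact set $a_n(L_n)$ by at most $n^{-2}$. By Tietze's theorem, $\Pi_n\circ a_n$ extends to a bounded continuous map $g_n:H\to V_n$. Put
\[
\nu_n:=e_{j_n+1},\qquad t_n(x):=n\min\{1,\dist((x,g_n(x)),\Gamma)\},\qquad f_n:=g_n+t_n\nu_n .
\]
On $L_n$ we have $t_n\le2/n$, and so $\|f_n-a_n\|\le3/n$. If $\Gamma=\emptyset$, use the same formulas with $L_n=\emptyset$, $j_n=n$ and $g_n=0$.

\medskip\noindent\textbf{Step 3: Encoder--decoder approximants.}
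The map $f_n$ is continuous and $f_n(H)$ is relatively compact. By the EDAP, there are integers $\mu_1<\mu_2<\cdots$ such that, for all $m\ge\mu_n$,
\[
\sup_{x\in H}\|P_mf_n(x)-f_n(x)\|\le\frac1n,\qquad
\sup_{x\in L_n}\|f_n(P_mx)-f_n(x)\|\le\frac1n .
\]
The second bound uses \eqref{eq:P} and the compactness of $L_n$. Choose $R_n\ge n$ with $L_n\subset\B_{R_n}$. For $\mu_n\le m<\mu_{n+1}$, set $n(m):=n$, and choose $\varphi_m\in\F$ within $1/n$ of $E_m\circ f_n\circ D_m$ on the ball of radius $R_n$ in $\R^{w_m}$. For $m<\mu_1$ the choice is arbitrary. Since $D_m$ is $1$-Lipschitz,
\begin{equation}\label{eq:transfer}
\|A_m(x)-f_n(P_mx)\|\le2/n\qquad(x\in\B_{R_n},\ n=n(m)).
\end{equation}

\medskip\noindent\textbf{Step 4: Inner limit condition and (c).}
Combining the estimates above gives $\|A_m-a_n\|\le6/n$ on $L_n$, where $n=n(m)\to\infty$. Thus $A_m\to a$ on $\bigcup_nK_n$, which is (c). Moreover, for each $i$,
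\[
\bigl(u_{i,n(m)},A_m(u_{i,n(m)})\bigr)\to(u_i,v_i).
\]
These limits are dense in $\Gamma$, so the inner limit condition holds.

\medskip\noindent\textbf{Step 5: Outer limit condition.}
Let $\tau$ be one of the four topologies in (b), and assume that $\Gamma$ is sequentially $\tau$-closed. The norm topology gives the case needed for (a). Suppose that $m_k\to\infty$, $y_k=A_{m_k}(x_k)$, and $(x_k,y_k)\to(x,y)$ in $\tau$. This sequence is bounded. Write
\[
n_k:=n(m_k),\qquad x_k':=P_{m_k}x_k,\qquad y_k':=g_{n_k}(x_k'),\qquad s_k:=t_{n_k}(x_k').
\]
By \eqref{eq:transfer} and $\nu_{n_k}\perp V_{n_k}$,
\[
\|y_k-y_k'-s_k\nu_{n_k}\|\to0,\qquad s_k-\langle y_k,\nu_{n_k}\rangle\to0 .
\]
Hence $(s_k)$ is bounded. For large $k$ we then have $s_k<n_k$, so $\Gamma\neq\emptyset$ and
\begin{equation}\label{eq:near}
\dist((x_k',y_k'),\Gamma)=s_k/n_k\to0 .
\end{equation}
Since $\nu_n\rightharpoonup0$, we have $y_k'\rightharpoonup y$. If $y_k\to y$ in norm, then $s_k\to0$, and so $y_k'\to y$ in norm. Together with \eqref{eq:P}, this shows that $(x_k',y_k')\to(x,y)$ in $\tau$. By \eqref{eq:near}, $(x,y)$ is the $\tau$-limit of a sequence in $\Gamma$. Therefore $(x,y)\in\Gamma$.
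\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

Given pairs $(x_i,y_i)_{i\le M}$ in $H\times H$ and $\lambda\in(0,1]$, put
\[
a_i:=x_i+\lambda y_i,\qquad b_i:=x_i-\lambda y_i,\qquad Q:=\conv\{b_1,\dots,b_M\}.
\]
We call a $1$-Lipschitz map $S:H\to H$ a \emph{$(\lambda,R)$-fit} of these pairs if
\[
\|S(a_i)-b_i\|\le\lambda^2\quad(i\le M),\qquad \dist(S(x),Q)\le\lambda^2\quad(x\in\B_R).
\]

\begin{lemma}\label{lem:fit}
Let $S$ be a $(\lambda,R)$-fit, and set $B:=(I-S)/(2\lambda)$ and $z_i:=x_i+y_i$.
\begin{enumerate}[(i)]
\item $\|J_Bz_i-x_i\|\le\lambda(2\|y_i\|+1)$ for all $i$.
\item Let $A$ be maximally monotone, $\gamma\ge\max\{1,2\rho\}$ and $R=8\gamma$. Let $C$ be convex with $J_A(\B_{2\rho})\subset C\subset\B_\gamma$, and put $|z|_C:=\sup_{x\in C}|\langle x,z\rangle|$. Suppose that $x_i\in C$, $z_i\in\B_{2\rho}$ and $\|x_i-J_Az_i\|\le\lambda$ for all $i$. Suppose also that $\min_i|z-z_i|_C\le\lambda$ for all $z\in\B_{2\rho}$. Then
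\[
\sup_{z\in\B_{2\rho}}\|J_Bz-J_Az\|\le17\gamma\sqrt\lambda,\qquad d_\rho(B,A)\le25\gamma\sqrt\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $B(a_i)=y_i+r_i$ with $\|r_i\|\le\lambda/2$. Hence $J_B(z_i+\lambda y_i+r_i)=x_i+\lambda y_i$. The claim follows because $J_B$ is $1$-Lipschitz.

(ii) Since $\|y_i\|\le2\gamma$, part (i) gives $\|J_Bz_i-x_i\|\le5\gamma\lambda$. Also $Q\subset C+\B_{2\gamma\lambda}$. Let $z\in\B_{2\rho}$ and $x=J_Bz$. Then
\[
\|x\|\le\|J_Bz_1\|+\|z-z_1\|\le8\gamma,\qquad \|x-S(x)\|=2\lambda\|z-x\|\le18\gamma\lambda .
\]
Consequently $\dist(J_Bz,C)\le21\gamma\lambda$ for every $z\in\B_{2\rho}$.

Now fix $z\in\B_{2\rho}$ and choose $i$ with $|z-z_i|_C\le\lambda$. By \eqref{eq:firm} and $\|z-z_i\|\le2\gamma$,
\[
\|J_Az-J_Az_i\|^2\le2\lambda,\qquad
\|J_Bz-J_Bz_i\|^2\le2(\lambda+21\gamma\lambda\cdot2\gamma)\le86\gamma^2\lambda .
\]
Therefore
\[
\|J_Bz-J_Az\|\le\sqrt{86}\,\gamma\sqrt\lambda+5\gamma\lambda+\lambda+\sqrt{2\lambda}\le17\gamma\sqrt\lambda .
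\]
The bound on $d_\rho$ follows from \eqref{eq:minty}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
\textbf{Step 1: Existence of fits.}
Fix finitely many pairs in $\gph(A)$, together with $\lambda$ and $R$. Let $\Pi_Q$ be the metric projection onto the compact convex set $Q$. The map $T:=\Pi_Q\circ(2J_{\lambda A}-I)$ is $1$-Lipschitz, and $T(a_i)=b_i$ because $J_{\lambda A}a_i=x_i$. Choose $\psi\in\FL$ within $1/m$ of $E_m\circ T\circ D_m$ on the ball of radius $m$. Then $S=D_m\circ\psi\circ E_m$ satisfies
\[
\sup_{x\in\B_m}\|S(x)-T(P_mx)\|\le\frac1m+\sup_{q\in Q}\|P_mq-q\|\to0 .
\]
Since $T(P_mx)\in Q$ and $T(P_ma_i)\to b_i$, the map $S$ is a $(\lambda,R)$-fit for all large $m$.

Below we specify one such fitting problem for each stage $n$. We then choose $\mu_1<\mu_2<\cdots$ so that the $n$th problem is solvable for all $m\ge\mu_n$. For $\mu_n\le m<\mu_{n+1}$, its parameter $\lambda$ and its solution define $\lambda_m$ and $\psi_m$.

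\medskip\noindent\textbf{Step 2: Proof of (a).}
Let $(z_i)$ be dense in $H$. At stage $n$ take $\lambda=1/n$, $R=1$, and the pairs $(J_Az_i,z_i-J_Az_i)$ for $i\le n$. Lemma~\ref{lem:fit}(i) gives $J_{B_m}z_i\to J_Az_i$ for each $i$. All resolvents are $1$-Lipschitz, so $J_{B_m}\to J_A$ uniformly on compact sets. By \eqref{eq:minty}, $B_m\xrightarrow{g}A$.

\medskip\noindent\textbf{Step 3: Sufficiency in (b).}
At stage $n$ take $\rho=n$, and let $C$ be the closed convex hull of $J_A(\B_{2n})$, which is compact. Choose $\gamma\ge2n$ with $C\subset\B_\gamma$, and set $\lambda=(25\gamma n)^{-2}$ and $R=8\gamma$. The Arzel\`a--Ascoli theorem, applied to the functions $\langle\cdot,z\rangle$ on $C$, gives a finite $\lambda$-net $(z_i)$ of $\B_{2n}$ for $|\cdot|_C$. Take the pairs $(J_Az_i,z_i-J_Az_i)$. By Lemma~\ref{lem:fit}(ii), both $d_n(B_m,A)$ and $\sup_{\B_{2n}}\|J_{B_m}-J_A\|$ are at most $1/n$ for $\mu_n\le m<\mu_{n+1}$.

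\medskip\noindent\textbf{Step 4: Necessity in (b).}
Fix $r>0$. The points $(J_Az,z-J_Az)$ with $z\in\B_r$ lie in a ball of some radius $\rho$. If $d_\rho(B_m,A)<\varepsilon\le1$, each of them is within $\varepsilon$ of some $(x,y)\in\gph(B_m)$. Such a pair satisfies $x=S_m(x)+2\lambda_my$, where $S_m=D_m\circ\psi_m\circ E_m$. Hence $J_A(\B_r)$ lies within $\varepsilon+2\lambda_m(\rho+1)$ of the relatively compact set $S_m(\B_{\rho+1})$. This distance can be made arbitrarily small, so $J_A(\B_r)$ is totally bounded.
\end{proof}

\section{Proof of the Quantitative Result}\label{app:rate}

\subsection{Interpolation by $1$-Lipschitz networks}

Step 1 of the following proof is the chain of proximal maps from \cite{Goujon}.

\begin{lemma}\label{lem:net}
Let $a_i,b_i$, $i\le M$, lie in the unit ball of $\R^m$ and satisfy $|b_i-b_j|\le|a_i-a_j|$. For $\eta\in(0,1]$, there is a $1$-Lipschitz map $\psi:\R^m\to\R^m$ such that
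\[
|\psi(a_i)-b_i|\le\eta\quad(i\le M),\qquad \dist(\psi(x),\conv\{b_i\})\le\eta\quad(|x|\le1),
\]
and $\psi$ is computed by a ReLU network of size $O(mM^2\eta^{-10})$. The implied constant is absolute.
\end{lemma}

\begin{proof}
\textbf{Step 1: A chain of proximal maps.}
Let $L=\lceil4/\eta\rceil$ and $\theta=\pi/(2L)$. In $\R^{2m}$, define
\begin{align*}
p_i^k&:=\cos^k\theta\,\bigl(\cos(k\theta)a_i,\ \sin(k\theta)b_i\bigr)&&(0\le k\le L),\\
g_i^k&:=p_i^{k-1}-p_i^k=\cos^{k-1}\theta\,\sin\theta\,\bigl(\sin(k\theta)a_i,\ -\cos(k\theta)b_i\bigr)&&(1\le k\le L).
\end{align*}
Then $|g_i^k|\le\theta\le1$. Moreover, $\langle g_i^k,p_j^k\rangle=\omega_k(\langle a_i,a_j\rangle-\langle b_i,b_j\rangle)$ for a number $\omega_k\ge0$ that does not depend on $i$ or $j$. Put $\ell_i^k(w):=\langle g_i^k,w-p_i^k/2\rangle$ and $h_k:=\max_i\ell_i^k$. We have
\[
\ell_j^k(p_j^k)-\ell_i^k(p_j^k)=\tfrac12\omega_k\bigl(|a_i-a_j|^2-|b_i-b_j|^2\bigr)\ge0 .
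\]
Thus $g_j^k\in\partial h_k(p_j^k)$, and the proximal map $T_k:=(I+\partial h_k)^{-1}$ sends $p_j^{k-1}$ to $p_j^k$.

For $|x|\le1$, let $w_0=(x,0)$ and $w_k=T_kw_{k-1}$, and let $\Psi(x)$ be the second component of $w_L$. Set $\beta:=\cos^L\theta$, so that $\Psi(a_i)=\beta b_i$. For every $x$ we have $w_{k-1}-w_k\in\conv\{g_i^k:i\le M\}$, and hence $|w_k|\le1+L\theta<3$. The second component of $-g_i^k$ is a nonnegative multiple of $b_i$. The coefficients do not depend on $i$, and their sum over $k$ is $\beta$. Hence $\Psi(x)\in\beta\conv\{b_i\}$. Since $1-\beta\le L\theta^2/2\le\eta/2$, it suffices to approximate $\Psi$ within $\eta/2$ on the unit ball.

\medskip\noindent\textbf{Step 2: Penalization.}
Fix $k$ and omit it from $h$ and $\ell_i$. Let $R=12L/\eta$. For $p\in\R^{2m}$ and $\xi=(w,v)\in\R^{2m}\times\R$, define
\[
\Phi(\xi):=\frac{R^2}2\sum_i(\ell_i(w)-Rv)_+^2,\qquad
G(\xi):=\frac12|w-p|^2+\frac12v^2+Rv+\Phi(\xi).
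\]
Let $\hat\xi$ minimize $G$. The point $w^*=T_kp$ minimizes $F(w):=\frac12|w-p|^2+h(w)$. The inequality $t\le\frac{R^2}2t_+^2+\frac1{2R^2}$ with $t=h(w)-Rv$, and the strong convexity of $F$, give
\[
G(w,v)\ge F(w^*)+\tfrac12|w-w^*|^2+\tfrac12v^2-\tfrac1{2R^2}.
\]
On the other hand, $G(w^*,h(w^*)/R)=F(w^*)+h(w^*)^2/(2R^2)$. If $|w^*|\le3$, then $|h(w^*)|\le4$, and therefore
\[
|\hat\xi-(w^*,0)|\le5/R,\qquad|\hat\xi|\le8 .
\]

\medskip\noindent\textbf{Step 3: The network.}
The function $\Phi$ is convex, and $\nabla\Phi$ is Lipschitz with constant $\Lambda:=2MR^4$. Hence $I-\Lambda^{-1}\nabla\Phi$ is $1$-Lipschitz. Consider the iteration
\[
\xi_0=0,\qquad \xi_{r+1}=\frac{\Lambda}{1+\Lambda}\bigl(\xi_r-\Lambda^{-1}\nabla\Phi(\xi_r)\bigr)+\frac1{1+\Lambda}(p,-R).
\]
Each step is a ReLU network of size $O(mM)$. By induction, $p\mapsto\xi_r$ is $1$-Lipschitz on $\R^{2m}$. The iteration contracts to $\hat\xi$ with factor $\Lambda/(1+\Lambda)$.

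Let $\widehat T_kp$ be the $w$-component of $\xi_r$ for $r=\lceil(1+\Lambda)\log(8R)\rceil$. Then $|\widehat T_kp-T_kp|\le6/R$ whenever $|T_kp|\le3$. Define $\psi$ in the same way as $\Psi$, with $\widehat T_k$ in place of $T_k$. All the maps $\widehat T_k$ are $1$-Lipschitz, so $\psi$ is $1$-Lipschitz. Summing the errors along the exact trajectory $(w_k)$ gives $|\psi-\Psi|\le6L/R=\eta/2$ on the unit ball. The size is $O(L\cdot MR^4\log R\cdot mM)=O(mM^2\eta^{-10})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let
\[
C:=\{x\in H:\|x-P_kx\|\le\kappa(k+1)^{-s}\text{ for all }k\ge0\}.
\]
This set is closed and convex, lies in $\B_\kappa$, and is mapped into itself by each $P_m$. A maximally monotone $A$ belongs to $\mathcal M$ exactly when $J_A(\B_{2\rho})\subset C$.

\begin{proof}[Proof of the upper bound]
Let $A\in\mathcal M$ and $\gamma=\max\{1,2\rho,\kappa\}$. Set $m=2^n-1$ and $\lambda=\kappa(1+2\rho)2^{-ns}$, with $n$ so large that $\lambda\le1$. The constants $c_1,c_2$ below depend only on $s,\kappa,\rho$.

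\medskip\noindent\textbf{Step 1: A net of cardinality $e^{O(m)}$.}
Let $z^{(j)}$ be the component of $z$ in $W_j:=\spn\{e_k:2^j\le k<2^{j+1}\}$. By the definition of $C$,
\begin{equation}\label{eq:blocks}
|z|_C\le\kappa\sum_{j=0}^{n-1}2^{-js}\|z^{(j)}\|+\kappa2^{-ns}\|z-P_mz\| .
\end{equation}
For $j<n$, put $\varepsilon_j=2^{-(n-j)(s+1)}$. By the usual volume bound, $\B_{2\rho}\cap W_j$ can be partitioned into at most $(1+8\rho/\varepsilon_j)^{2^j}$ sets of diameter at most $\varepsilon_j$. From each product of these sets that meets $\B_{2\rho}$, choose one point $z_i\in\B_{2\rho}\cap P_mH$. The number $M$ of chosen points satisfies
\[
\log M\le\sum_{j<n}2^j\log\bigl(1+8\rho\,2^{(n-j)(s+1)}\bigr)\le c_12^n .
\]
Given $z\in\B_{2\rho}$, take the point $z_i$ in the product containing $P_mz$. Since $\sum_{j<n}2^{-js}\varepsilon_j\le2^{-ns}$, \eqref{eq:blocks} gives $|z-z_i|_C\le\lambda$.

\medskip\noindent\textbf{Step 2: Fitting the samples.}
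Put $x_i=P_mJ_Az_i\in C$ and $y_i=z_i-x_i$. Then $\|x_i-J_Az_i\|\le\lambda$. Since $z_i-z_j\in P_mH$, \eqref{eq:firm} gives
\[
\langle x_i-x_j,z_i-z_j\rangle=\langle J_Az_i-J_Az_j,z_i-z_j\rangle\ge\|x_i-x_j\|^2 .
\]
The points $a_i=x_i+\lambda y_i$ and $b_i=x_i-\lambda y_i$ lie in $\B_{3\gamma}\cap P_mH$, and
\[
\|a_i-a_j\|^2-\|b_i-b_j\|^2=4\lambda\langle x_i-x_j,y_i-y_j\rangle\ge0 .
\]
Apply Lemma~\ref{lem:net}, rescaled by $8\gamma$, with $\eta=\lambda^2/(8\gamma)$. We obtain a network $\psi$ of size at most $\exp(c_22^n)$ such that $S=D_m\circ\psi\circ E_m$ is a $(\lambda,8\gamma)$-fit. By Lemma~\ref{lem:fit}(ii), $B=(I-S)/(2\lambda)$ satisfies
\[
d_\rho(B,A)\le25\gamma\sqrt{\kappa(1+2\rho)}\;2^{-ns/2}.
\]
Taking the largest $n$ with $c_22^n\le\log N$ proves the upper bound.
\end{proof}

For the lower bound we use the following case of a theorem of Goldberg and Jerrum \cite{GJ}. Consider a family of sets $\{q:\Theta(q,\vartheta)\}$, indexed by real parameter vectors $\vartheta$. Suppose that $\Theta$ is an existential formula over the reals with at most $V\ge2$ variables in total and at most $V$ atoms, each a polynomial equation or inequality of degree at most $4$. Then the VC dimension of the family is bounded by a fixed polynomial in $V$.

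\begin{proof}[Proof of the lower bound]
\textbf{Step 1: A family of targets.}
Set $\delta=\kappa n^{-s}/\rho$ and $t=\rho\sqrt\delta/8$, with $n\ge2$ so large that $\delta\le1/2$ and $\delta\rho/2+t\le\kappa$. By a volume argument, $\B_{\rho/2}\cap\spn\{e_2,\dots,e_n\}$ contains $M=2^{n-1}$ points $z_i$ at mutual distance at least $\rho/4$.

For $\sigma\in\{0,1\}^M$, put $x_i=\delta z_i+\sigma_ite_1$. Then $x_i\in C$. Indeed, $\|x_i\|\le\kappa$, the tail $\|x_i-P_kx_i\|$ is at most $\kappa n^{-s}$ for $1\le k<n$, and it vanishes for $k\ge n$. For $i\ne j$ we have $t^2\le\frac\delta4\|z_i-z_j\|^2$, so
\[
\|x_i-x_j\|^2\le\delta^2\|z_i-z_j\|^2+t^2\le\delta\|z_i-z_j\|^2=\langle x_i-x_j,z_i-z_j\rangle .
\]
Thus the pairs $(x_i,z_i-x_i)$ form a monotone graph. By (M3), it has a maximally monotone extension $A^\sigma$ with domain in $C$. Hence $A^\sigma\in\mathcal M$ and $J_{A^\sigma}z_i=x_i$.

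\medskip\noindent\textbf{Step 2: An accurate model determines $\sigma$.}
Define the points
\[
q_i:=\bigl(\delta z_i+te_1,\ (1-\delta)z_i-te_1\bigr),
\]
which do not depend on $\sigma$. Since $\|q_i\|^2\le\rho^2/4+2t^2$ and $t\le\rho/8$, we have $\|q_i\|+t/6\le\rho$.

If $\sigma_i=1$, then $q_i\in\gph(A^\sigma)$. Suppose that $\sigma_i=0$, and let $(x,y)\in\gph(A^\sigma)$ be at distance $r$ from $q_i$. Then $\|x+y-z_i\|\le\sqrt2r$, so $\|x-\delta z_i\|\le\sqrt2r$ by (M1). Also $\|x-\delta z_i-te_1\|\le r$. It follows that $t\le3r$, and so $\dist(q_i,\gph(A^\sigma))\ge t/3$.

Consequently, any operator $B$ with $d_\rho(B,A^\sigma)<t/6$ satisfies
\begin{equation}\label{eq:test}
\dist(q_i,\gph(B))<t/6\quad\Longleftrightarrow\quad\sigma_i=1 .
\end{equation}

\medskip\noindent\textbf{Step 3: Counting.}
Let $B=\alpha I+D\circ\varphi\circ E\in\mathcal N_N$. Choose a subspace $W$ of dimension $n+2N$ containing $e_1,\dots,e_n$ and the ranges of $D$ and $E^*$. The orthogonal projection onto $W$ commutes with $B$, and $q_i\in W\times W$. The distance in \eqref{eq:test} is therefore unchanged when $B$ is restricted to $W$. In an orthonormal basis of $W$ that begins with $e_1,\dots,e_n$, the coordinates of $q_i$ do not depend on $B$.

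After eliminating the affine nodes by substitution, and adding unused nodes if necessary, the restriction takes the form
\[
u_j=\bigl(L_j(x,u_1,\dots,u_{j-1})\bigr)_+\quad(1\le j\le N),\qquad B(x)=L_0(x,u_1,\dots,u_N),
\]
where the maps $L_j$ are affine. Treat their coefficients and $t$ as parameters. The relation $u=v_+$ is equivalent to $u\ge0$, $u\ge v$ and $u(u-v)=0$. Hence $\dist(q,\gph(B|_W))<t/6$ is expressed by one existential formula, the same for all $B\in\mathcal N_N$. It has $O((n+N)^2)$ variables and $O(N)$ atoms of degree at most $4$.

Suppose that each $A^\sigma$ has an approximant $B\in\mathcal N_N$ with $d_\rho(B,A^\sigma)<t/6$. By \eqref{eq:test}, the sets defined by this formula shatter $q_1,\dots,q_M$. The theorem of Goldberg and Jerrum then gives $2^{n-1}\le(n+N)^{c_0}$ with an absolute constant $c_0$. This is false for $n=\lceil(c_0+1)\log_2N\rceil$ and large $N$. For this $n$, some $\sigma$ therefore satisfies
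\[
\inf_{B\in\mathcal N_N}d_\rho(B,A^\sigma)\ge\frac t6=\frac{\sqrt{\kappa\rho}}{48}\,n^{-s/2}\ge c\,(\log N)^{-s/2}.\qedhere
\]
\end{proof}

\end{document}
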